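# Weak Nash Equilibria in General-Sum Markov Games: Polynomial Look-Ahead versus Logarithmic Residual Blocks

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how far information must travel between the $n$ states of a discounted general-sum Markov game to produce a stationary weak $\varepsilon$-Nash equilibrium. A Bellman backup passes information only from a state to its predecessors, whereas the Bellman residual couples states in both directions. We prove an exponential separation between the two, for a fixed discount factor, a small fixed $\varepsilon$ and bounded concentrability.

First, any strategy-value pair whose residual cannot be decreased inside a two-way ball of radius $O(\log n)$ gives a weak $\varepsilon$-Nash equilibrium. Then we build two-player deterministic acyclic games on which every method that passes information only backward needs a look-ahead depth, hence a number of synchronous sweeps, above $n^{1/20}$. Finally, depth $O(n^{2/3})$ always suffices with shared randomness. These bounds concern information, not running time.

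## 1 Introduction

Discounting is what makes planning local in reinforcement learning. In a Markov Decision Process (MDP), a near-optimal action can be chosen by looking a number of steps ahead that depends only on the discount factor $\gamma$ and on the accuracy. The same number of sweeps of value iteration is enough, whatever the size of the state space. This effective horizon extends to two-player zero-sum Markov Games (MGs) [Shapley, 1953].

For general-sum MGs, [Pérolat et al., 2016] introduce the weak $\varepsilon$-Nash equilibrium, a stationary strategy whose regret is small on average over states. They doubt that iterating a Bellman operator can work in this setting, and they minimize a Bellman residual instead. Yet their own relaxation might rescue dynamic programming, since it allows a small fraction of the states to be sacrificed in order to stop long-range effects. What, then, is the effective horizon of a weak equilibrium? And does the residual have an intrinsic advantage?

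Earlier negative results do not settle this. [Kearns et al., 2000] plan with time-dependent strategies at a cost independent of the number of states, and report that discounted Nash value iteration need not converge. [Zinkevich et al., 2006] show that $Q$-values do not determine a stationary equilibrium. Neither result covers methods that keep more information, freeze some states or randomize. The PPAD-hardness results of [Daskalakis et al., 2023, Jin et al., 2023] concern running time, and say nothing about acyclic turn-based games, which backward induction solves in linear time. We are not aware of an earlier polynomial lower bound on the look-ahead depth for weak equilibria.

We call a method *backward* if its decision at a state uses only nearby descendants of that state. We call it *two-way* if it may also follow transitions in reverse. The worst-case radius needed on $n$ states is as follows.

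| | backward | two-way |
|---|---|---|
| MDP or zero-sum MG (classical) | $O(1)$ | $O(1)$ |
| general-sum, $\varepsilon$-Nash (elementary) | $\Theta(n)$ | $\Theta(n)$ |
| general-sum, weak $\varepsilon$-Nash (this paper) | between $n^{1/20}$ and $O(n^{2/3})$ | between $(\log n)^\alpha$ and $O(\log n)$ |

Here $\alpha<1$ is arbitrary and shared randomness is allowed. The discount factor, the norm, $\varepsilon$ and a bound on the concentrability coefficient are fixed. The lower bounds need $\varepsilon$ small enough and the concentrability bound large enough, in terms of $\gamma$ and $\alpha$.

After the definitions, we show that blocks of logarithmic radius suffice for residual minimization. We then prove the lower bounds, of which Theorem 2 is the main one. Last, we give backward methods of sublinear radius.

## 2 Background

We consider an MG with a set $S$ of $n$ states, finitely many players and actions, rewards in $[-1,1]$ and discount factor $\gamma\in(0,1)$. Put $V=1/(1-\gamma)$. All strategies are stationary, and a stationary Nash equilibrium exists [Fink, 1964].

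For a joint strategy $\pi$, let $P_\pi$ be its transition kernel and $v^i_\pi$ the value of player $i$. The regret of that player at $s$ is
$$g^i_\pi(s)=\max_{\tilde\pi^i}v^i_{\tilde\pi^i,\pi^{-i}}(s)-v^i_\pi(s).$$
The strategy is an $\varepsilon$-Nash equilibrium if all regrets are at most $\varepsilon$. Let $\mu,\nu$ be distributions on states, $\rho$ a distribution on players, and $p\ge1$.

**Definition 1** ([Pérolat et al., 2016]). The strategy $\pi$ is a weak $\varepsilon$-Nash equilibrium if
$$\mathrm{Gap}_p(\pi)=\Big(\sum_i\rho(i)\sum_s\mu(s)\,g^i_\pi(s)^p\Big)^{1/p}\le\varepsilon .$$

Our lower bounds use two players, uniform $\rho$ and $p=1$. They therefore hold for all larger exponents, over states or over players.

Let $\mathcal T^i_\pi v=r^i_\pi+\gamma P_\pi v$ and $\mathcal T^{*i}_{\pi^{-i}}v=\max_{\tilde\pi^i}\mathcal T^i_{\tilde\pi^i,\pi^{-i}}v$. Value functions always take values in $[-V,V]$. The local and total residuals are
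$$e_s(\pi,v)=\sum_i\rho(i)\Big(|\mathcal T^{*i}_{\pi^{-i}}v^i-v^i|^p+|\mathcal T^i_\pi v^i-v^i|^p\Big)(s),\qquad f(\pi,v)=\sum_s\nu(s)e_s(\pi,v).$$
We have $0\le e_s\le\bar e:=2(2V)^p$. Let $C\geq 1$ bound the concentrability coefficient, meaning that
$$(1-\gamma)\mu^\top(I-\gamma P_\pi)^{-1}\le C\nu^\top\quad\text{for all }\pi .$$
Theorem 1 of [Pérolat et al., 2016] gives $\mathrm{Gap}_p(\pi)^p\le2^{p-1}CV^pf(\pi,v)$, the case $p=1$ following by continuity. For $0<\varepsilon\le1$ we rewrite this as
$$\mathrm{Gap}_p(\pi)^p\le\varepsilon^p\,\frac{f(\pi,v)}{\delta\bar e},\qquad\text{where }\ \delta=\frac1C\Big(\frac{\varepsilon}{4V^2}\Big)^p. \tag{1}$$

## 3 Backward and Two-Way Schemes

Draw an arc $s\to s'$ if some joint action leads from $s$ to $s'$ with positive probability. Let $\mathrm{dist}^\to$ be the directed distance in this graph, and $\mathrm{dist}^\leftrightarrow$ the distance when orientations are ignored. The *data* of a state are its action sets, rewards and transition probabilities.

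**Definition 2.** A *scheme* maps a game on $S$ and an independent random seed to a joint strategy $\pi$. It is *backward of radius $R$* if, for each seed, $\pi(\cdot|s)$ depends only on the states $t$ with $\mathrm{dist}^\to(s,t)\le R$ and on their data. It is *two-way of radius $R$* if the same holds with $\mathrm{dist}^\leftrightarrow$.

Suppose that each state keeps an arbitrary memory and updates it, at each synchronous sweep, from its own data and the memories of its successors. Then $R$ sweeps form a backward scheme of radius $R$. This covers Nash value iteration with any local selection rule, with damping, averaging or regularization. It also covers exhaustive tree search of depth $R$. For in-place updates, the radius is bounded by the longest chain of dependent backups.

A trained function approximator is shared by all states, so we also allow global information.

**Definition 3.** A scheme *with $b$ bits of advice* is a family of at most $2^b$ schemes, one of which is selected after seeing the whole game and the seed.

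## 4 Bellman Residual Minimization on Small Blocks

The term $e_s$ involves only $\pi(\cdot|s)$ and the values at $s$ and its successors. We will partition the states so that these usually lie in one block. Given a partition, let $Z_s$ be the number of blocks containing $s$ or one of its successors. The next lemma is the exponential-shift clustering of [Miller et al., 2015], whose short proof we recall.

**Lemma 1.** Let $\lambda\le1/4$ and $R=\ln(2n)/\lambda$. There is a random partition of $S$ into blocks, each contained in a two-way ball of radius $R$, such that $\mathbb E[Z_s\mathbf 1_{Z_s\ge2}]\le12\lambda$ for all $s$. Given the seed, the block of $s$ is determined by its two-way ball of radius $3R$.

*Proof.* Draw independent exponential variables $\sigma_u$ of rate $\lambda$. Assign $s$ to the state $u$ maximizing $Y_u(s)=\sigma_u-\mathrm{dist}^\leftrightarrow(u,s)$.

If $Z_s\ge k$, the $k$ largest of the $Y_u(s)$ are within 2 of each other. Condition on the indices of the $k-1$ largest and on the values of all the others, whose maximum is $y$. The $k-1$ largest are then independent and conditioned to exceed $y$. By memorylessness, each is at most $y+2$ with probability at most $2\lambda$. So $\mathbb P(Z_s\ge k)\le(2\lambda)^{k-1}$, and $\mathbb E[Z_s\mathbf 1_{Z_s\ge2}]\le6\lambda$.

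Now condition on $\max_u\sigma_u\le R$, an event of probability at least $1/2$. This at most doubles the expectation. Since $Y_s(s)\ge0$, each state is assigned to a centre within distance $R$, which gives the remaining claims. ∎

**Theorem 1.** Let $\delta$ be as in (1) and $R=12\ln(2n)/\delta$.

1. If $f(\pi,v)$ cannot be decreased by changing $(\pi,v)$ inside a single two-way ball of radius $R$, then $\pi$ is a weak $\varepsilon$-Nash equilibrium.
2. There is a two-way scheme of radius $3R$ with $\mathbb E[\mathrm{Gap}_p^p]\le\varepsilon^p$ on every $n$-state game of concentrability at most $C$.

*Proof.* Apply Lemma 1 with $\lambda=\delta/12$.

For the first claim, fix a partition with $\sum_s\nu(s)Z_s\mathbf 1_{Z_s\ge2}\le\delta$, and an exact equilibrium with its values. Copy this equilibrium onto one block. The term $e_s$ becomes zero if $s$ and all its successors lie in the block. It is unchanged if none of them does, and it is at most $\bar e$ otherwise. By assumption, the change in $f$ is nonnegative. Summing over blocks gives
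$$\sum_s\nu(s)Z_se_s\le\bar e\sum_s\nu(s)Z_s\mathbf 1_{Z_s\ge2}\le\delta\bar e .$$
Since $Z_s\ge1$, we get $f\le\delta\bar e$, and (1) applies.

For the second claim, let each block solve its own game exactly by a fixed rule, with value zero outside the block. Then $e_s=0$ whenever $Z_s=1$, so $\mathbb Ef\le\delta\bar e$. ∎

## 5 Limits of Iterating a Bellman Operator

In a layered game of bounded concentrability, a backward scheme can sacrifice one layer in every $1/\delta$ and run backward induction in between. To prevent this, we first build a bounded-degree graph in which no small set of vertices separates all distant pairs. We then build a game in which the states where a scheme errs must separate such pairs.

We use two known tools. The *density* of a subset is its relative size, and graphs may have parallel arcs.

**Depth-robust graphs** [Schnitger, 1983]. For each $\alpha\in(0,1)$ there are acyclic digraphs of bounded degree, with at most $k2^{k+2}$ vertices, from which $\Omega(k2^k)$ arcs must be removed to reduce the depth to $2^{\alpha k}$. Hence there is $\eta=\eta(\alpha)\in(0,1)$ with the following property. For all large $L$, there is a bounded-degree acyclic digraph $D(L)$ on at most $L^{1/\alpha+o(1)}$ vertices in which a path of $L$ arcs survives the deletion of any set of arcs, or any set of vertices, of density at most $\eta$.

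**Expanders** (see [Hoory et al., 2006]). For each $\lambda>0$ and all large $m$, there is a regular bipartite graph on $[m]\times[m]$ whose degree depends only on $\lambda$ and whose normalized second singular value is at most $\lambda$. Any two sets of density above $\lambda$ on opposite sides are joined by an edge. We write $X_m$ for such a graph with $\lambda=1/10$, and $\Delta_X$ for its degree. Chebyshev's inequality gives:

(X) If $A$ has density at most $1/4$, then at most $16\lambda^2|A|\le|A|/2$ vertices of $X_m$ have half or more of their edges into $A$.

Until Section 5.3, $\alpha$ is fixed and constants may depend on it.

### 5.1 The Transition Graph

We start with a graph of large degree. Confining paths by labels in convex position is an idea used by [Hesse, 2003] and by [Chuzhoy and Khanna, 2009]. The alternation of two labels comes from the former. Their results do not give the robustness we need, so we prove it.

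**Lemma 2.** There is $\delta_1>0$ such that, for all large $R$, there are an integer $d\ge R$ and an acyclic digraph $H$ with in- and out-degrees at most $d$ satisfying the following:

- $|H|d\le R^{11+7/\alpha+o(1)}$, and every path has at most $R^{1/\alpha+o(1)}$ vertices;
- every set $F$ of at most $\delta_1|H|d$ arcs is avoided by a path whose endpoints are at directed distance more than $R$ in $H$.

*Proof.* **Construction.** Let $D=D(R)$, with vertices $0,\dots,T-1$ in topological order and arc set $E$. Put $\delta_1=2^{-13}\eta$, and take a prime $q=O(R)$ with $q\ge2^{14}R/\eta$. Identify $\mathbb F_q$ with $\{0,\dots,q-1\}$ and set $u_c=(1,c,c^2)\in\mathbb Z^3$. Define the integer boxes
$$Y_0=[0,T)\times[0,Tq)\times[0,Tq^2),\qquad Y=[0,2T)\times[0,2Tq)\times[0,2Tq^2).$$

A vertex of $H$ consists of a side $\sigma\in\{1,2\}$, a point $(\xi_1,\xi_2,\zeta)\in\mathbb F_q^3$ and two labels $y_1,y_2\in Y$. It has one outgoing arc for each colour $c\in\mathbb F_q$, each $\xi'\in\mathbb F_q$ and each $e=(t,t')\in E$. This arc changes the side and performs
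$$\zeta\leftarrow\zeta+c(\xi'-\xi_\sigma)+1,\qquad\xi_\sigma\leftarrow\xi',\qquad y_\sigma\leftarrow y_\sigma+(t'-t)u_c .$$
It is omitted if the new label leaves $Y$.

In- and out-degrees are at most $d=q^2|E|$, and $|H|d=O(q^{11}T^7)$. The first coordinate of $y_1+y_2$ increases along every arc. So $H$ is acyclic and its paths have at most $4T$ vertices.

A *sheet* is the set of arcs with given $(\sigma,y_1,y_2,c,e)$, the side and labels being those of the tail. It has $q^4$ arcs or is empty. In the second case we say that $F$ has density zero in it.

**A random subgraph.** Draw $c_1,c_2,j_0\in\mathbb F_q$ and $\bar y_1,\bar y_2\in Y_0$ independently and uniformly. The *level* of a vertex is $\zeta-c_1\xi_1-c_2\xi_2$. An arc of colour $c_\sigma$ leaving side $\sigma$ raises the level by one.

Put $y_\sigma(t)=\bar y_\sigma+tu_{c_\sigma}\in Y$. To $e=(t,t')$ attach the nonempty sheets
$$\Sigma_1(e)=(1,y_1(t),y_2(t),c_1,e),\qquad\Sigma_2(e)=(2,y_1(t'),y_2(t),c_2,e).$$
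A *slice* of such a sheet consists of its $q^3$ arcs whose tails have a given level. Call $e$ *spoiled* if, for some $\sigma$ and some $0\le i<R$, the set $F$ has density above $1/8$ in the slice of $\Sigma_\sigma(e)$ at level $j_0+2i+\sigma-1$.

Take $e$ uniform in $E$ and consider $\sigma=1$; the other side is symmetric. Since $|Y|=8|Y_0|$, the law of $(\Sigma_1(e),c_2,j_0)$ is at most 64 times the uniform law on (sheets of side 1)$\,\times\,\mathbb F_q^2$. We compute under this uniform law.

The mean density of $F$ in the sheet is at most $2\delta_1$, so this density exceeds $1/16$ with probability at most $32\delta_1$. Now fix the sheet. Let $\psi(\xi,z)$ be the density of $F$ among its arcs whose tail has $\xi_2=\xi$ and $\zeta-c_1\xi_1=z$. The density in the slice at level $j_0+2i$ is
$$\frac1q\sum_{\xi\in\mathbb F_q}\psi(\xi,\ j_0+2i+c_2\xi).$$
The terms are pairwise independent, and the mean of this average is the density in the sheet. By Chebyshev's inequality, it exceeds its mean by $1/16$ with probability at most $64/q$.

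Hence $e$ is spoiled with probability at most $2\cdot64\,(32\delta_1+64R/q)\le\eta$. Fix an outcome in which the spoiled arcs have density at most $\eta$, and a path $t_0,\dots,t_R$ of unspoiled arcs in $D$.

**A surviving path.** Let $W_i$ be the set of the $q^2$ vertices with side 1, labels $y_1(t_i),y_2(t_i)$ and level $j_0+2i$. Each pair in $W_i\times W_{i+1}$ is joined by exactly one two-arc path through the sheets of the arc $(t_i,t_{i+1})$. For a uniform pair, each of the two arcs is uniform in its slice. So $F$ meets at most a quarter of these paths.

Consequently, if at least half of $W_i$ is reachable from $W_0$ while avoiding $F$, so is at least half of $W_{i+1}$. Some path from $W_0$ to $W_R$ therefore avoids $F$.

**Distance.** Consider any path from $W_0$ to $W_R$. Let its arcs leaving side $\sigma$ have label increments $m_ku_{a_k}$, with $m_k>0$. These increments sum to $(t_R-t_0)u_{c_\sigma}$, so $\sum_km_k(a_k-c_\sigma)^2=0$. All these arcs thus have colour $c_\sigma$, and every arc of the path raises the level by one. The length of the path is then congruent to $2R$ modulo $q$. As $q>2R$, it is at least $2R$. ∎

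To bound the degrees, we replace each vertex by a *switch*. For large $d$, let $m=2\lceil\log_2d\rceil+1$ and $D'=D(2m)$. This graph has $T'\le(\log d)^{1/\alpha+o(1)}$ vertices, which we call *times*. The switch $\mathrm{Sw}(d)$ has a vertex $(\tau,i)$ for each time $\tau$ and each *port* $i\in[d]$. It has an arc $(\tau,i)\to(\tau',i')$ whenever $\tau\to\tau'$ in $D'$ and $(i,i')$ is an edge of $X_d$. The pruning in the next proof follows [Leighton and Maggs, 1992].

**Lemma 3.** Let $0<\beta\le1/8$, and let $B\subseteq\mathrm{Sw}(d)$ have density at most $\beta\eta/2$. There are a set $U$ of at least $\eta T'/4$ times, an injection $\tau\mapsto\tau^+$ from $U$ to the times, and sets $I_\tau,J_\tau\subseteq[d]$ of density at least $1-2\beta$, with the following property. For $\tau\in U$, $i\in I_\tau$ and $j\in J_\tau$, a path disjoint from $B$ joins $(\tau,i)$ to $(\tau^+,j)$.

*Proof.* Delete from $D'$ the times at which $B$ has density above $\beta$; there are at most $\eta T'/2$ of them. By depth-robustness, we can then extract disjoint paths of $2m$ vertices until they cover at least $\eta T'/2$ times. Let $U$ be the union of their first halves, and let $\tau^+$ be $m$ steps after $\tau$ on its path.

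Fix $\tau\in U$, and let $B_0,\dots,B_m\subseteq[d]$ be the sections of $B$ along the path from $\tau$ to $\tau^+$. Put $F_m=B_m$. Let $F_k$ consist of $B_k$ and of the ports with half or more of their edges into $F_{k+1}$. By (X) and induction, every $F_k$ has density at most $2\beta$. Set $I_\tau=[d]\setminus F_0$.

For $i\in I_\tau$, put $A_0=\{i\}$ and let $A_{k+1}$ be the set of neighbours of $A_k$ outside $F_{k+1}$. Each port of $A_k$ has more than half of its edges into $A_{k+1}$. By (X), either $|A_{k+1}|\ge2|A_k|$ or $|A_{k+1}|>d/4$. So $(\tau,i)$ reaches more than $d/4$ ports at step $(m-1)/2$ while avoiding $B$.

Define $J_\tau$ symmetrically. For $j\in J_\tau$, more than $d/4$ ports at step $(m+1)/2$ reach $(\tau^+,j)$ while avoiding $B$. An edge of $X_d$ joins the two sets. ∎

**Lemma 4.** There are $\delta_0>0$ and $\Delta$ such that, for all large $R$, there is an acyclic digraph $G$ with degrees at most $\Delta$ satisfying the following:

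- $|G|\le R^{11+7/\alpha+o(1)}$, and every path has at most $R^{1/\alpha+o(1)}$ vertices;
- every vertex set of density at most $\delta_0$ is avoided by a path whose endpoints are at directed distance more than $R$ in $G$.

*Proof.* Replace each vertex $x$ of $H$ by a copy of $\mathrm{Sw}(d)$. Give distinct ports to the arcs leaving $x$, and likewise to the arcs entering $x$. Fix an expander $X'$ on the times with $\lambda<\eta/16$. For an arc leaving $x$ by port $j$ and entering $x'$ by port $i$, add the arcs $(x,\tau,j)\to(x',\tau',i)$ for all edges $(\tau,\tau')$ of $X'$. The graph is acyclic and has bounded degree. Since $T'=R^{o(1)}$, the size bounds follow.

Put $\beta=\delta_1/32$ and $\delta_0=\beta\eta\delta_1/8$, and let $B$ have density at most $\delta_0$. Call a switch bad if $B$ has density above $\beta\eta/2$ in it, and apply Lemma 3 to the others. In these, call an entry port $i$ bad if $i\notin I_\tau$ for more than a quarter of the $\tau\in U$. Define bad exit ports likewise with $J_\tau$. Each such switch has at most $8\beta d$ bad ports of each kind.

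The number of arcs of $H$ that touch a bad switch or use a bad port is at most
$$\Big(\frac{4\delta_0}{\beta\eta}+16\beta\Big)|H|d=\delta_1|H|d .$$
Lemma 2 gives a path $x_0,\dots,x_r$ avoiding them, with endpoints at distance more than $R$.

We claim that, for $k<r$, the exit port used at $x_k$ is reachable at $\eta T'/16$ or more times, starting in the switch of $x_0$ and avoiding $B$. For $k=0$, this holds because that port is not bad.

Suppose it holds for $k-1$, and let $i,j$ be the entry and exit ports at $x_k$. At least $|U|/2$ times $\tau\in U$ have both $i\in I_\tau$ and $j\in J_\tau$. By expansion of $X'$, fewer than $\eta T'/16\le|U|/4$ of them have no reachable in-neighbour in the previous switch. For each of the others, $(x_k,\tau^+,j)$ is reachable. This proves the claim.

The same argument reaches a vertex in the switch of $x_r$. Paths of $G$ project to paths of $H$, so the distance bound is preserved. ∎

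### 5.2 From Graphs to Games

Let $G$ be an acyclic digraph with degrees at most $\Delta$, where $\Delta\ge2$. We build a game with a fixed dynamic and random rewards. Encoding gates by states of alternating players is standard [Daskalakis et al., 2023, Jin et al., 2023]. The idea of a rule that keeps approximate equilibria sensitive to remote data is inspired by the parity rule of [Simon and Tomkowicz, 2018] for Bayesian games.

**Gates.** Fix $\ell\ge2$ with $\bar\gamma:=\gamma^\ell\le1/100$; one more condition on $\ell$ appears below. A *gate* is a state where one player, its owner, chooses $a\in\{0,1\}$. Action $a$ leads through $\ell-1$ private states, with no choices or rewards, to a target $t_a$. Each target is either a gate of the other player or a private absorbing state with zero rewards. The owner receives $-\bar\gamma\theta a$ and the other player receives $o(a)$, where $\theta\in[0,1]$ and $o:\{0,1\}\to\{0,1\}$.

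Given $\pi$, the *signal* $z(s)$ of a gate is its value for the player who does not own it. Absorbing states have signal zero. All values are at most 2 in absolute value, so
$$|z(s)-\mathbb E_{a\sim\pi(\cdot|s)}o(a)|\le0.02. \tag{2}$$
Comparing the owner's two actions shows that the owner's regret at $s$ is at least
$$\bar\gamma\,|z(t_1)-z(t_0)-\theta|\cdot\pi(\text{worse action}\mid s). \tag{3}$$
Action 1 is the better one when $z(t_1)-z(t_0)>\theta$.

**Cells.** Let $K=100\Delta\Delta_X$, and split $[1/3,2/3]$ into $K$ equal intervals. The *type* of a signal is the index of its interval. It is 0 below $1/3$ and $K+1$ above $2/3$.

A *cell* reads $k\le\Delta\Delta_X$ input gates, owned by player 2. Its parameters are independent uniform indices $j_1,\dots,j_k\in[K]$ and an independent uniform function $\varphi:\{0,1\}^k\to\{0,1\}$. Its first layer is owned by player 1 and contains two kinds of gates.

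- For each input $l$ there is a comparator. Its target $t_1$ is that input, $t_0$ is absorbing, $o(a)=a$, and $\theta$ is the midpoint of interval $j_l$.
- For each entry of the table of $\varphi$ there is a gate with absorbing targets, $\theta=1/2$, and $o$ constantly equal to that entry.

All other gates have $\theta=1/2$, with $o(a)=a$ or $o(a)=1-a$. On Boolean signals they compute $z(t_1)\wedge\neg z(t_0)$ or its negation, which includes copying and negating. Wire them into a fixed layered circuit that outputs the table entry selected by the comparators. Owners alternate between layers, and the output gate belongs to player 2. The parameters affect only rewards. By adding isolated absorbing states, give all cells the same constant number $M$ of states.

Let $b_l=1$ if the type of input $l$ exceeds $j_l$, and $b_l=0$ otherwise. The cell has a *tie* if the type of some input $l$ equals $j_l$. It is *calm* if, at each of its gates, the owner's regret is at most $\varepsilon_0=\bar\gamma/(60K)$. We will use the following fact.

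(★) The output signal of a calm cell with no tie is within $0.12$ of $\varphi(b)$.

Indeed, each comparator has $|z(t_1)-\theta|\ge1/(6K)$. By (3), it plays its worse action with probability at most $0.1$. By (2), its signal is within $0.12$ of $b_l$. The table gates are covered by (2). At a later gate, $z(t_1)-z(t_0)$ is by induction within $0.24$ of the intended integer, hence at least $0.26$ from $\theta=1/2$. The same argument then applies.

**Clouds.** Give each vertex $x$ of $G$ a large width $w_x$, such that $w_{x'}$ divides $w_x$ whenever $x\to x'$. Replace $x$ by a *cloud* of $w_x$ cells. All cells have independent parameters. For each out-neighbour $x'$, the cells of $x$ read the output gates of $x'$ according to $w_x/w_{x'}$ copies of $X_{w_{x'}}$.

Let $\mu=\nu$ give equal mass to all clouds and be uniform in each. We allow additional isolated absorbing states carrying at most half of the mass. We call the result a *cloud game*. It has two players, is turn-based and deterministic, and has at most two actions per state. It is acyclic apart from its absorbing states.

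**Concentrability.** The predecessors of a gate $s$ have total mass at most $D_*\mu(s)$, for a constant $D_*$ depending only on $\Delta$. Any other state has at most one predecessor besides itself, and that predecessor has the same mass. Gates occur once every $\ell$ steps, so
$$(\mu^\top P_\pi^t)(s)\le(t+1)D_*^{\lceil t/\ell\rceil}\mu(s)$$
for all $\pi,s,t$; the factor $t+1$ accounts for absorption. Choose $\ell$ so that also $\bar\gamma D_*\le1/2$. The concentrability is then at most $D_*\sum_t(t+1)2^{-t/\ell}$, which depends only on $\gamma$ and $\Delta$.

**Lemma 5.** Let the paths of $G$ have at most $h$ vertices. Put $w=\min_xw_x$ and $\Lambda=\lceil400\Delta\ln(K+2)\rceil$. Consider a scheme of radius $R$ in one of two cases:

- (a) the scheme is backward, and distances in $G$ are directed;
- (b) the scheme is two-way, distances in $G$ ignore orientations, and $w_x\ge\Lambda w_{x'}$ for every arc $x\to x'$.

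Suppose that every vertex set of density at most $\delta_0$ is avoided by a directed path with endpoints at distance more than $R$. Then, for $\varepsilon=\varepsilon_0\delta_0/(400M)$,
$$\mathbb P(\mathrm{Gap}_1\le\varepsilon)\le|G|\,\Delta^h\sqrt h\,e^{-w/400}.$$

*Proof.* Call a cloud *good* if at least $99\%$ of its cells are calm. If the other clouds have density above $\delta_0$, then the gates whose owner has regret above $\varepsilon_0$ have mass above $\delta_0/(200M)$, and $\mathrm{Gap}_1>\varepsilon$. So $\mathrm{Gap}_1\le\varepsilon$ implies that some path of good clouds has endpoints at distance more than $R$.

There are at most $|G|\Delta^h$ paths. Fix one with distant endpoints, say $x_0,\dots,x_r$. We show that all its clouds are good with probability at most $\sqrt h\,e^{-w/400}$.

Draw a second game by resampling the parameters of the cloud $x_r$ only. Run the scheme on both games with the same seed, and mark the quantities of the second game with a prime. A cell *splits* if its output has type 0 in one game and type $K+1$ in the other. It is *ready* if it has no tie in either game and $\varphi(b)\ne\varphi'(b')$. By (★), a ready cell that is calm in both games splits.

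The *pattern* of $x_k$ is the list of the types, in both games, of all output gates in its out-neighbour clouds. Readiness in $x_k$ depends only on this pattern and on the parameters of $x_k$. Call the pattern *live* if $k=r$, or if at least a quarter of the cells of $x_{k+1}$ split.

First hold a live pattern fixed, and draw the parameters of $x_k$. If $k<r$, expansion shows that at least three quarters of the cells read a splitting input. For these cells $b\ne b'$ whatever the thresholds, so $\varphi(b)\ne\varphi(b')$ with probability $1/2$. If $k=r$, then $\varphi(b)\ne\varphi'(b')$ with probability $1/2$ for every cell. A tie has probability at most $1/100$ in each game.

Thus at least three quarters of the cells are each ready with probability at least $0.48$, independently. By Hoeffding's inequality,
$$\mathbb P(\text{fewer than }0.27\,w_{x_k}\text{ ready cells})\le e^{-2(0.09)^2w_{x_k}}\le e^{-w_{x_k}/100}. \tag{4}$$

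Now consider the actual pattern.

- In case (a), it is determined by the seed and by the rewards at states reachable from the out-neighbour clouds. Since $G$ is acyclic, it is independent of the parameters of $x_k$, and (4) applies directly.
- In case (b), there are at most $(K+2)^{2\Delta w_{x_k}/\Lambda}\le e^{w_{x_k}/200}$ patterns, and we take a union bound in (4).

In both cases, except with probability $he^{-w/200}$, every cloud of the path with a live pattern has at least $27\%$ ready cells.

Suppose that this holds and that the path is good in both games. In each cloud of the path, at most $2\%$ of the cells fail to be calm in both. By induction from $x_r$ down to $x_0$, at least a quarter of the cells of every cloud of the path split.

However, the states of $x_r$ are at distance more than $R$ from those of $x_0$. So the strategy and the rewards in $x_0$ are the same in both games. By (2), its signals differ by at most $0.04$, and none of its cells splits. This is a contradiction.

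The path is therefore good in both games with probability at most $he^{-w/200}$. Given the seed and the parameters outside $x_r$, the two games are independent and identically distributed. Jensen's inequality then gives $\mathbb P(\text{the path is good})^2\le he^{-w/200}$. ∎

### 5.3 Lower Bounds

In the following statements the dynamic is fixed, so the scheme may know it entirely. Probabilities are over the rewards and the seed.

**Theorem 2.** For every $\gamma\in(0,1)$ there are $\varepsilon>0$ and $C$ with the following property. For every $\kappa\in(0,1/20]$ and all large $n$, there is a cloud game on $n$ states, with uniform $\mu=\nu$ and concentrability at most $C$, on which every backward scheme of radius $n^\kappa$ with $n^{1-20\kappa}$ bits of advice satisfies
$$\mathbb P(\mathrm{Gap}_1\le\varepsilon)\le\exp(-n^{1/20}).$$

*Proof.* Apply Lemma 4 with $\alpha=9/10$ and $R=\lceil n^\kappa\rceil$. For large $n$, we have $|G|\le n^{18.8\kappa}$ and $h\le n^{1.12\kappa}$. Give all clouds the width $w=\lfloor n/(M|G|)\rfloor$, and pad to $n$ states with isolated absorbing states. Then
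$$w\ge\frac{n^{1-20\kappa}\,n^{1.2\kappa}}{2M}\ge\frac{n^{0.06}}{2M}.$$
So $h$, $\ln|G|$, $n^{1/20}$ and the number of advice bits are all $o(w)$. Apply Lemma 5(a) to each scheme of the family and take a union bound. ∎

With $\kappa=1/20$, this rules out $n^{1/20}$ synchronous sweeps of any of the methods of Section 3. With $\kappa=1/200$, it rules out exhaustive search of depth $n^{1/200}$ guided by a network described by $n^{0.9}$ bits, however that network was trained. The rewards take boundedly many values, so a batch of $k$ transitions is also covered, as $O(k\log n)$ bits of advice.

In terms of the length of play, the bound is nearly optimal. If every play is absorbed within $L$ steps, backward induction is exact and has radius $L$.

**Corollary 1.** For all $\gamma,\alpha\in(0,1)$ there are $\varepsilon>0$ and $C$ with the following property. For all large $L$, there is a cloud game with uniform $\mu=\nu$, concentrability at most $C$ and all plays absorbed within $L$ steps, on which every backward scheme of radius $L^\alpha$ has $\mathbb P(\mathrm{Gap}_1\le\varepsilon)=o(1)$.

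*Proof.* Apply Lemma 4 with an exponent $\alpha'\in(\alpha,1)$ and $R=\lceil L^\alpha\rceil$. Plays are absorbed within $Mh\le L$ steps. Use Lemma 5(a) with all widths equal to $L^2$. ∎

The radius in the second part of Theorem 1 is also nearly optimal.

**Theorem 3.** For all $\gamma,\alpha\in(0,1)$ there are $\varepsilon>0$ and $C$ with the following property. For infinitely many $n$, there is a cloud game on $n$ states, with a nonuniform $\mu=\nu$ and concentrability at most $C$, on which every two-way scheme of radius $(\log n)^\alpha$ has $\mathbb P(\mathrm{Gap}_1\le\varepsilon)=o(1)$.

*Proof.* Take $G=\mathrm{Sw}(d)$, built with an exponent $\alpha'\in(\alpha,1)$. By Lemma 3 with $\beta=1/8$, after deleting any set of density at most $\eta/16$, some vertex still reaches at least $3d/4$ different ports. A two-way ball of radius $R$ contains at most $(2\Delta_X+1)^R$ ports. So the path hypothesis of Lemma 5 holds with $R=c\log d$, for an absolute constant $c>0$.

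Give $(\tau,i)$ the width $(T')^2\Lambda^{k(\tau)}$, where $k(\tau)$ is the length of the longest path from $\tau$ in $D'$. Since $h\le T'$ and $\log|G|=O(T')$, the bound of Lemma 5(b) tends to zero. Finally, $\log n=O(T')\le(\log d)^{1/\alpha'+o(1)}$, so $(\log n)^\alpha\le R$ for large $d$. ∎

For ordinary $\varepsilon$-Nash equilibria, a single chain of copying gates ending in a constant gate is enough. As in (★), every $\varepsilon_0$-Nash equilibrium copies the constant along the whole chain. This forces radius $\Omega(n)$ for both kinds of scheme, and radius $n$ suffices by the construction below with $B=\emptyset$. So the worst-case separation appears only for the weak notion.

## 6 Backward Schemes of Sublinear Radius

Let $B\subseteq S$ be a set of sacrificed states. On $B$, put $v=0$ and play a default action. Process the strongly connected components of the remaining graph in reverse topological order. On each component, select by a fixed rule an equilibrium of the game in which exits are paid the values already assigned.

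Then $e_s=0$ outside $B$, so $f\le\bar e\,\nu(B)$. Moreover, the output at $s\notin B$ depends only on the states reachable from $s$ while avoiding $B$, on their data, and on which of their successors lie in $B$.

### 6.1 Known Dynamic

[Bodwin and Samborska, 2026] prove that the vertex flow-cut gap of $n$-vertex digraphs is at most $n^{1/3+o(1)}$. With costs $\nu$ and weights $1/R$, their theorem gives a set $B$ with $\nu(B)\le n^{1/3+o(1)}/R$ that meets every path whose endpoints are at directed distance more than $R$. By (1), if the dynamic and $\nu$ are known in advance, radius $n^{1/3+o(1)}/\delta$ suffices.

### 6.2 Unknown Dynamic

Otherwise $B$ must itself be found by looking ahead. As in [Gupta, 2003], we use random level cuts and measure progress by lost reachability.

**Theorem 4.** With $\delta$ as in (1), there is a backward scheme of radius $O((n/\delta)^{2/3})$ with $\mathbb E[\mathrm{Gap}_p^p]\le\varepsilon^p$ on every $n$-state game of concentrability at most $C$.

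*Proof.* If $\delta<1/n$, take $B=\emptyset$ and radius $n$. Otherwise, let $L$ be an even integer and $m=\lceil2n/\sqrt L\rceil$. The seed consists of $m$ independent uniform pairs $(u_k,r_k)\in S\times\{L+1,\dots,2L\}$. Pair $k$ *marks* the states $s$ with $\mathrm{dist}^\to(s,u_k)=r_k$. Each state is marked with probability at most $m/L$.

Call $s$ *open* if a path of unmarked states leads from $s$ to a state at distance more than $3L$. Reveal the pairs one at a time. While $s$ is open, choose a simple path witnessing this, and let $z_1,\dots,z_L$ be its last $L$ states.

With probability $L/(2n)$, the next $u_k$ is one of $z_{L/2+1},\dots,z_L$. In that case $\mathrm{dist}^\to(s,u_k)>2L$, whereas $\mathrm{dist}^\to(z_j,u_k)\le L$ for $j\le L/2$. The distance to $u_k$ drops by at most one along an arc. So every path from $s$ to such a $z_j$ now meets a marked state.

The number of states reachable from $s$ through unmarked states thus drops by at least $L^2/(4n)$ in expectation. Hence the expected number of pairs drawn while $s$ is open is at most $4n^2/L^2$. By Markov's inequality, $s$ is still open at the end with probability at most $4n^2/(L^2m)$.

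Let $B$ consist of the marked states and of the states still open. Then
$$\mathbb P(s\in B)\le4nL^{-3/2}+1/L\le\delta$$
for a suitable $L=O((n/\delta)^{2/3})$, and (1) applies.

Being marked is determined within radius $2L$, and membership in $B$ within radius $5L+1$. From $s\notin B$, paths avoiding $B$ stay within distance $3L$. So the scheme has radius $8L+2$. ∎

## 7 Conclusion

Discounting does not give weak Nash equilibria a bounded effective horizon. At a small fixed accuracy and under bounded concentrability, methods that pass information only backward need polynomial depth in the worst case, even on acyclic games. Two-way neighbourhoods of logarithmic radius suffice, and optimality of the Bellman residual on such neighbourhoods already certifies a weak equilibrium.

Two questions remain open. The exact backward exponent lies between $1/20$ and $2/3$, or between $1/20$ and $1/3$ for a known dynamic. Also, Theorem 1 optimizes whole blocks exactly, so it gives no efficient algorithm and no guarantee for gradient descent. It would be useful to know when a cheap two-way update attains the same radius.
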